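# On Bounding the Variance of Bivariate Local Linear Regression with Pseudo Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When design points are sparse, a local linear smoother can be stabilised by adding pseudo data. Hall, Seifert and Turlach (2001) showed that the conditional variance of the resulting bivariate estimator has a bound which does not depend on the design. The assumptions are that the errors are homoscedastic, that the kernel is bounded, nonnegative and compactly supported, that three design points with weights bounded below span a triangle which is not too small, and that each window holds a bounded number of pseudo data, each a linear combination of the responses with coefficient vector of length at most one. We give a shorter proof of this theorem, including its explicit constant. The estimator is applied to its own vector of coefficients, and the bound follows from one chain of inequalities, without covariance matrices, eigenvalues or the Gauss–Markov theorem. A small change to the argument improves the constant, by a factor that approaches four when the constant is large.

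**Keywords:** Conditional Variance; Imputation; Kernel Methods; Least Squares; Nonparametric Regression; Pseudo Data; Sparse Design.

## 1. INTRODUCTION

Local linear methods have excellent large-sample properties, in one dimension (e.g. Fan 1993) and in several (e.g. Ruppert and Wand 1994). In finite samples they can be erratic, since a plane fitted to a few nearly collinear points may be very steep. Even for univariate design, a compactly supported kernel can lead to infinite unconditional variance (Seifert and Gasser 1996). One remedy, due to Hall and Turlach (1997), is to fill gaps in the design with pseudo data.

Hall, Seifert and Turlach (2001), referred to below as HST, extended this remedy to bivariate design. Their main theoretical result, Theorem 4.1, bounds the conditional variance uniformly over designs, under the conditions recalled in Section 2 below. Their proof, the only one known to us, writes the variance as a product of matrices and extracts the largest eigenvalues of the weight matrix and of the covariance matrix of the augmented responses. It then interprets what remains as a minimal variance in an auxiliary heteroscedastic model, and compares this with the variance of a second estimator, the interpolant on a triangle. The same minimum property of least squares weights underlies the analysis of moving least squares by Levin (1998) and Wendland (2001).

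Here we show that these steps can be avoided. If a linear estimator is given its own coefficients as responses, the number $v$ that it returns is its variance, in units of the error variance. The fitted plane then has height $v$ at the point of estimation, so its weighted sum of squares is at least a multiple of $v^2$. But that sum cannot exceed the weighted sum of squares of the data, which is at most a multiple of $v$. Therefore $v$ is bounded.

The ingredients are familiar. The use of barycentric weights on the triangle, and the count of pseudo data in the window, come from HST. Controlling a least squares polynomial through its values on a "norming set", together with the fact that projection does not increase length, is standard in approximation theory. The closest argument that we know is that of Calvi and Levenberg (2008), for uniform approximation; see also Mirzaei (2015, proof of Lemma 3.7), where a weighted sum of squares is bounded below by a single term, as it is here. Our contribution is to apply this reasoning directly to the map from the original responses to the estimate, so that the dependence among pseudo data never has to be calculated, and to obtain a smaller constant.

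Section 2 sets out the estimator and the conditions, and Section 3 states the results. The proof of the HST theorem is in Appendix A. The improved constant, which that proof does not need, is treated in Appendix B.

## 2. METHODOLOGY

### 2.1. Model and Estimator

Let $(\boldsymbol X_1,Y_1),\ldots,(\boldsymbol X_n,Y_n)$ be independent and identically distributed, with $\boldsymbol X_i\in\mathbb R^2$, regression mean $g$, and $\mathrm{var}(Y_i\mid \boldsymbol X_i)=\sigma^2$. Write $\boldsymbol X$ for the design sequence and $\boldsymbol Y=(Y_1,\ldots,Y_n)^T$. The augmented data are $(\boldsymbol X_i^*,Y_i^*)$. For $i\le n$ they equal the original data, and for $i>n$ they are pseudo data.

Fix a point $\boldsymbol x$, a bandwidth $h>0$ and a number $0<r<1$. The kernel $K$ is nonnegative, vanishes outside $[0,1]$, and satisfies

$$
M=\sup_{0\le u\le 1}K(u)<\infty,\qquad m=\inf_{0\le u\le r}K(u)>0 .
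$$

Put $K_i=K(\|\boldsymbol X_i^*-\boldsymbol x\|/h)$. The local linear estimator is $\hat g(\boldsymbol x)=\hat p(\boldsymbol x)$, where $\hat p$ minimises $\sum_iK_i\{Y_i^*-p(\boldsymbol X_i^*)\}^2$ over affine functions $p$. Equivalently, $\hat p$ solves the normal equations

$$
\sum_iK_i\{Y_i^*-\hat p(\boldsymbol X_i^*)\}\,p(\boldsymbol X_i^*)=0\quad\text{for all affine }p. \tag{2.1}
$$

### 2.2. Conditions on Imputation and Interpolation

The pseudo design points are determined by $\boldsymbol X$. For constants $A>0$ and $B\ge0$ we assume the following.

**(C1)** The closed disc of radius $rh$ centred at $\boldsymbol x$ contains three of the points $\boldsymbol X_i^*$ which are the vertices of a triangle $T$ of area at least $Ah^2$.

**(C2)** The closed disc of radius $h$ centred at $\boldsymbol x$ contains at most $B$ pseudo design points.

**(C3)** For $i>n$ we have $Y_i^*=\boldsymbol a_i^T\boldsymbol Y$, where $\boldsymbol a_i$ is determined by $\boldsymbol X$ and $\|\boldsymbol a_i\|\le1$.

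These are the conditions of HST, except that they impose (C1) and (C2) on every disc, and we need them only at $\boldsymbol x$. Their assumption that $K$ is bounded away from zero on each interval $[0,1-\delta]$ implies $m>0$. Finiteness of $M$ is implicit in their use of the maximum of $K$.

## 3. THEORETICAL PROPERTIES

Define $L=1$ if $\boldsymbol x\in T$, and $L=3r^2/(2A)$ otherwise. Our first result is Theorem 4.1 of HST, with the constant made explicit in both cases.

**Theorem 3.1.** *In the setting of Section 2.1, assume (C1)–(C3). Then $\hat g(\boldsymbol x)$ is uniquely defined, and*

$$
\mathrm{var}\{\hat g(\boldsymbol x)\mid\boldsymbol X\}\le\sigma^2L^2\,(B+1)\,\frac Mm .
$$

Thus the variance is at most $\sigma^2C$ for a constant $C$ depending only on $A$, $B$, $r$ and $K$. When the triangle contains $\boldsymbol x$ we may take $C=(B+1)M/m$. In the statement given by HST this last constant carries a further factor $\sigma^2$. That is a misprint: the variance is proportional to $\sigma^2$, not $\sigma^4$, and their own proof gives the value above.

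Replacing the projection in our argument by the corresponding reflection gives a little more.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, and with $\kappa=(B+1)M/m$,*

$$
\mathrm{var}\{\hat g(\boldsymbol x)\mid\boldsymbol X\}\le\sigma^2L^2\left(\frac{1+\sqrt\kappa}{2}\right)^2 .
$$

*If $K=1$ on $[0,1]$, $B+1=q^2$ for a positive integer $q$, and $A\le(q+1)r^2/(q+2)^2$, then equality holds for some configuration satisfying (C1)–(C3) with $\boldsymbol x\in T$.*

Since $\kappa\ge1$ this bound is never larger than that in Theorem 3.1, and the ratio of the two tends to $1/4$ as $\kappa\to\infty$. The case of equality concerns conditions (C1)–(C3) at a single point, and uses repeated pseudo design points and negative coefficients. We do not claim that the bound is attained by the particular rules that HST propose.

## Appendix A: Proof of Theorem 3.1

Let $\boldsymbol V_1,\boldsymbol V_2,\boldsymbol V_3$ be the vertices of $T$. Each has kernel weight at least $m$. If all responses are zero, taking $p=\hat p$ in (2.1) shows that $\hat p$ vanishes at these three non-collinear points, and hence everywhere. So the square linear system (2.1) is nonsingular. By (C3), $\hat g(\boldsymbol x)=\boldsymbol c^T\boldsymbol Y$ for all values of $\boldsymbol Y$, where $\boldsymbol c\in\mathbb R^n$ depends only on the design. The conditional variance is therefore $\sigma^2v$, with $v=\|\boldsymbol c\|^2$.

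Now run the procedure with $\boldsymbol Y=\boldsymbol c$. Let $c_i^*$ be the augmented responses and $p$ the fitted plane, so that $p(\boldsymbol x)=\boldsymbol c^T\boldsymbol c=v$.

We have $p(\boldsymbol x)=\sum_j\alpha_j\,p(\boldsymbol V_j)$, where the $\alpha_j$ are the barycentric coordinates of $\boldsymbol x$. If $\boldsymbol x\in T$ then $\sum_j|\alpha_j|=1$. In any case $|\alpha_j|$ is the area of the triangle formed by $\boldsymbol x$ and the other two vertices, which is at most $(rh)^2/2$, divided by the area of $T$, which is at least $Ah^2$. Hence $\sum_j|\alpha_j|\le L$, and so some vertex $\boldsymbol X_k^*$ satisfies $|p(\boldsymbol X_k^*)|\ge v/L$. It follows that

$$
\frac{m\,v^2}{L^2}\;\le\;\sum_iK_i\,p(\boldsymbol X_i^*)^2\;\le\;\sum_iK_i\,(c_i^*)^2\;\le\;M(B+1)\,v . \tag{A.1}
$$

The first inequality retains only the term $i=k$. The second is Pythagoras' theorem, since by (2.1) the residuals are orthogonal to the fit. For the third, the original points contribute at most $M\|\boldsymbol c\|^2=Mv$, and each of the at most $B$ pseudo points with nonzero weight contributes at most $M(\boldsymbol a_i^T\boldsymbol c)^2\le Mv$.

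Comparing the two ends of (A.1) gives $v\le L^2(B+1)M/m$. ∎

## Appendix B: Proof of Theorem 3.2

We keep the notation of Appendix A and write $p_i=p(\boldsymbol X_i^*)$. By (2.1), $\sum_iK_i\,p_i(p_i-c_i^*)=0$. Hence

$$
m\,(2p_k-c_k^*)^2\le\sum_iK_i\,(2p_i-c_i^*)^2=\sum_iK_i\,(c_i^*)^2\le M(B+1)\,v .
$$

(The equality says that reflection preserves length, a device familiar from proofs of the inequality of Buzano 1974.) Also $|c_k^*|\le\sqrt v$, whether $\boldsymbol X_k^*$ is an original or a pseudo point. Therefore

$$
2v/L\le2|p_k|\le(1+\sqrt\kappa)\sqrt v ,
$$

which gives the bound.

For the case of equality take $\boldsymbol x=(0,0)$, $n=3$ and $\delta=rh/(q+2)$. Let

$$
\boldsymbol X_1=(0,0),\qquad \boldsymbol X_2=((q+1)\delta,\ \delta),\qquad \boldsymbol X_3=((q+1)\delta,\ -\delta).
$$

These points lie within $rh$ of $\boldsymbol x$, and their triangle contains $\boldsymbol x$ and has area $(q+1)\delta^2\ge Ah^2$. Place $B_+=(q-1)(q+2)/2$ pseudo points at $(q\delta,0)$, each with ordinate $Y_1$, and $B_-=q(q-1)/2$ at $((q+2)\delta,0)$, each with ordinate $-Y_1$. Since $B_++B_-=q^2-1=B$, conditions (C1)–(C3) hold. All kernel weights equal 1.

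Take $\boldsymbol Y=(1,0,0)^T$ and consider the plane $(t,s)\mapsto(q+1-t/\delta)/2$. Its residuals are $-(q-1)/2$ at $\boldsymbol X_1$, zero at $\boldsymbol X_2$ and $\boldsymbol X_3$, and $\tfrac12$ and $-\tfrac12$ at the first and second groups of pseudo points. They are orthogonal to $1$ because $B_+-B_-=q-1$, to $t$ because $qB_+=(q+2)B_-$, and to $s$ because they vanish off the axis $s=0$. This plane therefore solves (2.1), and so the first component of $\boldsymbol c$ is $(q+1)/2$. Thus $v\ge(q+1)^2/4$, which equals the upper bound since $L=1$ and $\kappa=q^2$. ∎
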